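# The Sample Complexity of Consensus on Random Convex Constraints for Many Agents

Claude

*Autonomous unpublished manuscript*

Abstract— **We consider $n$ agents that must agree on one decision vector in $\mathbb R^d$. Each agent faces random convex constraints with its own unknown distribution. With confidence $1-\beta$, the decision must violate each agent's next constraint with probability at most $\epsilon$, where $\epsilon\le1/4$ and $\beta\le1/8$. Sample sizes fixed in advance must total at least order $nd/\epsilon$. We analyze adaptive sampling in terms of a condition number $\kappa$, the $d$-th root of the volume ratio between the domain and the set of almost surely feasible decisions. For arbitrary convex constraints with $\kappa<\infty$, a veto protocol draws at most $(4d\ln\kappa+2n\ln(2n/\beta))/\epsilon$ scenarios. Our main result is that this is optimal up to logarithmic factors in $d$ and $n$ when $d\ge2$, $\kappa\ge3$ and $n\ge(\ln\kappa/\ln d)^3$. In this range every protocol needs order $(d\ln\kappa/\ln d+n\ln(1/\beta))/\epsilon$ scenarios in the worst case, even if each scenario consists of at most $d$ linear inequalities on a polytope. Conditioning, which is irrelevant for one agent, therefore has an unavoidable statistical cost for many agents. With no bound on $\kappa$, general convex constraints require order $d\sqrt n/\epsilon$ scenarios for $64\le n\le d^2/16$.**

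## I. Introduction

Agents that share a decision rarely share their risks. Vehicles in a formation meet different disturbances, and the users of a common estimator see different data. A joint decision should be reliable for each of them, and data on each of them is costly to collect.

For one agent, the theory of *random convex programs* (RCPs) says how much data is needed. Order $(d+\ln(1/\beta))/\epsilon$ random constraints, or *scenarios*, suffice, however thin the feasible region is [2], [3]. Calafiore and Lyons [1] brought this theory to consensus problems. They showed that order $(nd+\ln(1/\beta))/\epsilon$ shared scenarios make every convex combination of the solutions of $n$ agents reliable.

Later work treats several chance constraints, or agents with private scenarios [4]–[6]. If each agent has its own distribution and the sample sizes are fixed beforehand, the product $nd$ is unavoidable, because any one agent might need $d/\epsilon$ scenarios. In this paper we ask what consensus costs when the agents may decide during the protocol who samples next.

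Collaborative learning suggests the answer $(d+n)/\epsilon$, up to logarithms [7]–[9]. Those algorithms, however, return a majority vote of several classifiers, which is not a decision vector. Returning a single classifier can be much more expensive [10], but that lower bound concerns non-realizable problems without convex structure. It leaves open whether convexity, which permits averaging, removes the extra cost.

The first contribution of this paper is a protocol for arbitrary convex constraints whose sample size is additive in $d\ln\kappa$ and $n\ln(n/\beta)$, with small constants. It combines the center-of-gravity method [11], [12] with a rule under which each agent keeps its test scenarios and draws more only after a veto. Probabilistic cutting-plane and constraint-exchange methods [14]–[16] instead validate each iterate on fresh scenarios. The principle that only failed tests consume a validation set is known from holdout reuse [17] and stable compression [18].

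The second and main contribution is a converse. For $n\ge(\ln\kappa/\ln d)^3$, the term $d\ln\kappa$ is necessary up to a factor $\ln d$. This holds for every adaptive randomized protocol, with unlimited computation and communication, and already for linear inequalities on a polytope. In this range it determines the sample complexity of consensus up to logarithmic factors in $d$ and $n$. A second construction gives the lower bound $d\sqrt n/\epsilon$ for general convex constraints with unrestricted conditioning and $64\le n\le d^2/16$.

The lower bounds borrow from query complexity. The puzzle in Appendix B is a variant of the pointer functions of [19] and the cheat sheets of [20], and uses packed secret sharing [22]. Chaining such puzzles is an idea of [19], [21]. Our part is to express many puzzles by random linear inequalities that reuse the same coordinates. Appendix C uses the freedom of convex functions near extreme points, as does [23].

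Section II gives the model and the results we quote. Section III analyzes the protocol, and Section IV states the lower bounds. Section V evaluates the upper bound on an example, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Random Convex Programs

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $f(x,\delta)$ be convex and lower semicontinuous in $x$, and write
$$K_\delta:=\{x\in\Omega: f(x,\delta)\le0\}.$$
A scenario $\delta$ is *void* if it imposes no constraint. As usual, all events considered are assumed measurable. Throughout, $\epsilon\in(0,1/4]$ and $\beta\in(0,1/8]$.

An RCP minimizes a linear cost over the intersection of $N$ independent sets $K_\delta$. We quote the following result for comparison only.

*Theorem 1 ([3]):* Suppose that every sampled program has a unique solution and a feasible set with nonempty interior. Then the solution has violation probability above $\epsilon$ with probability at most
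$$\Phi(\epsilon;d-1,N):=\sum_{j=0}^{d-1}\binom Nj\epsilon^j(1-\epsilon)^{N-j}.\qquad\diamond$$

The geometric fact that we need is Grünbaum's inequality.

*Theorem 2 ([13]):* If the boundary of a half-space passes through the centroid of a convex body, then the half-space contains at most a fraction $1-1/e$ of the body's volume. ◇

### B. Consensus with Private Random Constraints

Agent $i\in\{1,\dots,n\}$ can draw independent scenarios from an unknown distribution $\mathbb P_i$. Its *violation probability* is
$$V_i(x):=\mathbb P_i\{\delta:x\notin K_\delta\}.$$
We assume that
$$X^\circ:=\{x\in\Omega:V_1(x)=\dots=V_n(x)=0\}$$
is nonempty. This set is closed and convex. Considering a countable dense subset shows that, almost surely, it is contained in every drawn $K_\delta$.

*Definition 1 (Condition Number):* The condition number of an instance is $(\operatorname{vol}\Omega/\operatorname{vol}X^\circ)^{1/d}\in[1,\infty]$. ◇

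It is invariant under affine changes of coordinates. It is at most $R/r$ if $\Omega$ lies in a ball of radius $R$ and $X^\circ$ contains a ball of radius $r$.

*Problem 1 (Reliable Consensus):* Return $\hat x\in\Omega$ such that, with probability at least $1-\beta$, $V_i(\hat x)\le\epsilon$ for all $i$. ◇

We call such a point *reliable*. A *protocol* knows $\Omega$ and $f$, may randomize, and chooses the next agent to sample on the basis of everything drawn so far.

*Definition 2 (Sample Complexity):* $N^*(n,d,\kappa)$ is the infimum of the numbers $M$ with the following property. For every $\Omega$ and $f$, some protocol solves Problem 1 on all instances with condition number at most $\kappa$, drawing at most $M$ scenarios in expectation. The dependence on $\epsilon$ and $\beta$ is left implicit. ◇

## III. A Veto Protocol

Let $v_i$ be the number of vetoes that agent $i$ has cast, initially zero. At all times the agent holds
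$$N_i=v_i+\left\lceil\frac2\epsilon\left(v_i\ln2+\ln\frac n\beta\right)\right\rceil\tag1$$
scenarios, and it draws new ones when this number grows. Starting from $X=\Omega$, the agents repeat the following steps.

1. The proposal $x$ is the centroid of $X$.
2. One agent after another checks $x$ against its unpublished scenarios, one at a time and in the order drawn.
3. The first failed check is a *veto*. The violated scenario $\delta$ is published, $X$ is replaced by $X\cap K_\delta$, and the agents return to Step 1.
4. If no check fails, all agents adopt $\hat x=x$.

*Theorem 3 (Upper Bound):* If the condition number is at most $\kappa<\infty$, the veto protocol solves Problem 1. Almost surely it publishes at most $2.2\,d\ln\kappa$ scenarios and draws at most
$$\frac1\epsilon\left(4d\ln\kappa+2n\ln\frac{2n}\beta\right)\tag2$$
scenarios in total. The agents need not know $\kappa$. ◇

*Proof:* A published set $K_\delta$ is closed and convex and misses the centroid of $X$. By separation and Theorem 2, each veto multiplies $\operatorname{vol}X$ by at most $1-1/e$. Since $X\supset X^\circ$, the number $T$ of vetoes satisfies
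$$T\le\frac{d\ln\kappa}{\ln(e/(e-1))}\le2.2\,d\ln\kappa .$$
Summing (1) gives
$$\sum_iN_i\le T+n+\frac2\epsilon\left(T\ln2+n\ln\frac n\beta\right),$$
which is at most (2) because $\epsilon\le1/4$.

For reliability, let the *history* consist of the outcomes of all checks and the values of the published scenarios. The history determines the next check. Fix an agent $i$, and let $C_j$ be the set of those $\delta$ that would have passed every check passed so far by its $j$-th scenario.

The history restricts each scenario separately. Hence, given the history, an unpublished $j$-th scenario has law $\mathbb P_i(\,\cdot\mid C_j)$. Define
$$Z:=2^{-v_i}\prod_j\mathbb P_i(C_j)^{-1/2}.$$
Initially $Z=1$. Unchecked scenarios contribute the factor one, and checks by other agents leave $Z$ unchanged.

Consider a check by agent $i$ with conditional failure probability $\pi$. A pass multiplies $Z$ by $(1-\pi)^{-1/2}$, and a failure multiplies it by $1/2$. The expected factor is
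$$\sqrt{1-\pi}+\pi/2\le1 .$$
Thus $Z$ is a nonnegative supermartingale. By the maximal inequality, it reaches $n/\beta$ with probability at most $\beta/n$.

When $\hat x$ is adopted, it has passed all $N_i-v_i$ unpublished scenarios of agent $i$. Each of these has $\mathbb P_i(C_j)\le1-V_i(\hat x)$. If $V_i(\hat x)>\epsilon$, then (1) gives
$$Z\ge2^{-v_i}e^{\epsilon(N_i-v_i)/2}\ge n/\beta .$$
A union bound over the agents completes the proof. ∎

*Remark 1 (Costs):* Let $c\ne0$ be a common cost vector, let $\gamma\in(0,1)$, and suppose that $\kappa$ is known. In Step 4, record $x$, intersect $X$ with $\{x':c^\top x'\le c^\top x\}$, and continue. Stop when $\operatorname{vol}X<(\gamma/\kappa)^d\operatorname{vol}\Omega$, which takes at most $2.2\,d\ln(\kappa/\gamma)+1$ cuts. The bound on $Z$ is uniform in time, so all recorded points are reliable with probability at least $1-\beta$.

Let $x^\circ$ minimize the cost on $X^\circ$. By volume, some point of $x^\circ+\gamma(X^\circ-x^\circ)$ is removed, and only a cost cut can remove it. The best recorded cost therefore exceeds $c^\top x^\circ$ by at most $\gamma$ times the range of the cost on $X^\circ$. ◇

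## IV. Lower Bounds for Arbitrary Protocols

We begin with two standard obstructions.

*Proposition 1:* For $\kappa\ge3$,
$$N^*(n,d,\kappa)\ge\max\left\{\frac d{32\epsilon},\ \frac n{12\epsilon}\ln\frac1{4\beta}\right\}.$$
Both bounds hold for $\Omega=[0,1]^d$ with one linear inequality per scenario. ◇

*Proof:* For each coordinate $l$, select $x_l\le1/3$ or $x_l\ge2/3$ by a fair coin. One agent draws, with probability $4\epsilon$, the inequality of a uniformly random coordinate. All other scenarios are void.

Suppose that the expected sample size is at most $d/(32\epsilon)$. By Markov's inequality, fewer than $d/2$ coordinates are seen with probability at least $3/4$. In that case, with conditional probability at least $1/2$, the output violates at least half of the unseen inequalities and is unreliable. The failure probability is thus at least $3/8>\beta$.

For the second bound, run the protocol with all scenarios void, and let $M_i$ be the expected number drawn by agent $i$. One of the inequalities $x_1\le1/3$ and $x_1\ge2/3$ is violated by the output with probability at least $1/2$. With probability at least $1/4$, this happens and agent $i$ draws at most $4M_i$ scenarios.

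Now let agent $i$ draw that inequality with probability $2\epsilon$. These runs become failures, and they keep at least a fraction $(1-2\epsilon)^{4M_i}\ge e^{-12\epsilon M_i}$ of their probability. Hence $\beta\ge e^{-12\epsilon M_i}/4$ for every $i$. Solve for $M_i$ and sum. ∎

The first example can be assigned to any agent. Sample sizes fixed in advance must therefore total at least $nd/(32\epsilon)$, even for $\kappa=3$.

The next theorem shows that the factor $\ln\kappa$ in (2) is inherent in the problem.

*Theorem 4 (Linear Constraints):* Let $m\ge8$ be an integer, and let $n\ge3m^3$, $d\ge49m^2$ and $\kappa\ge d^{26m}$. Then
$$N^*(n,d,\kappa)\ge\frac{md}{12544\,\epsilon}.\tag3$$
This holds already when $\Omega$ is a polytope and each scenario consists of at most $d$ linear inequalities. ◇

The proof is in Appendix B. The agents form $m$ stages, and a reliable decision must solve a puzzle for each stage. Solving a puzzle takes order $d/\epsilon$ scenarios, but enforcing its solution ties up only order $d/m$ coordinates. The next stage reuses the remaining coordinates at a scale that is smaller by a fixed power of $d$.

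Together, these bounds give our main result.

*Corollary 1 (Sample Complexity of Consensus):* There is an absolute constant $c_0>0$ such that, for $d\ge2$, $3\le\kappa<\infty$ and $n\ge(\ln\kappa/\ln d)^3$,
$$\frac{c_0}\epsilon\left(\frac{d\ln\kappa}{\ln d}+n\ln\frac1\beta\right)\le N^*(n,d,\kappa)\le\frac1\epsilon\left(4d\ln\kappa+2n\ln\frac{2n}\beta\right).\tag4$$
The lower bound holds already for polytopes with at most $d$ linear inequalities per scenario. ◇

*Proof:* The upper bound is Theorem 3. Since $\beta\le1/8$, we have $\ln(1/(4\beta))\ge\frac13\ln(1/\beta)$, so Proposition 1 supplies the term $n\ln(1/\beta)$. Put $L=\ln\kappa/\ln d$. It remains to obtain a lower bound of order $dL/\epsilon$.

If $L<208$, the first bound of Proposition 1 suffices. Otherwise let $m=\lfloor L/26\rfloor\ge8$, so that $n\ge3m^3$ and $\kappa\ge d^{26m}$. If $d\ge49m^2$, apply Theorem 4. If $d<49m^2$, then $dL\le L^3\le n$, and the second bound of Proposition 1 suffices. ∎

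Theorem 4 uses order $m^3$ agents to force a factor $m$. Without a bound on the conditioning or on the number of inequalities per scenario, order $m^2$ agents are enough.

*Theorem 5 (General Convex Constraints):* Let $k\ge8$ be an integer, $n\ge k^2$ and $d\ge4k$. Then
$$N^*(n,d,\infty)\ge\frac{kd}{512\,\epsilon}.\tag5$$
In particular, $N^*(n,d,\infty)\ge d\lfloor\sqrt n\rfloor/(512\epsilon)$ for $64\le n\le d^2/16$. ◇

The proof is in Appendix C.

## V. Numerical Example

We compare guaranteed sample sizes by evaluating the formulas. Let $n=d=1000$, $\epsilon=0.1$, $\beta=10^{-3}$ and $\kappa=10^3$.

Applying Theorem 1 to each agent requires more than $9990$ scenarios per agent, because $\Phi(0.1;999,9990)\ge1/2$. Bound (2) is below $567{,}000$ in total, an average of at most $567$ per agent. At most $15{,}200$ of these scenarios are ever published.

For $\kappa=10^6$, the bound is an average of at most $843$ scenarios per agent.

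## VI. Conclusions

For $n\ge(\ln\kappa/\ln d)^3$, we have determined the sample complexity of reliable consensus up to logarithmic factors in $d$ and $n$. Adaptive sampling replaces the product $nd$ by a sum, but the dimension term must then grow with the logarithm of the condition number. A single agent pays no such cost.

For fewer agents our bounds need not match, and we do not prove that the exponent $1/2$ in Theorem 5 is optimal. The constants in the lower bounds are large. Our results count scenarios only, and do not address the cost of computing centroids.

## Appendix

### A. Staged Instances

Both constructions fix $\Omega$ and $f$ and choose the distributions at random. Some of the agents form $k$ disjoint *stages*. Each draw by such an agent is, independently, *informative* with probability $4\epsilon$ and void otherwise. All remaining agents draw only void scenarios. Given an integer $h\ge1$, an agent is *opened* once it has drawn more than $h$ informative scenarios.

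*Lemma 1:* Suppose that a protocol solves Problem 1 on all these instances with expected sample size at most $M$, and put
$$Q:=\frac{16\epsilon M}{kh}.$$
Then there is a fixed stage such that, with probability at least $1/2$, the output is reliable and at most $Q$ agents of that stage are opened. ◇

*Proof:* The expected number of informative draws is at most $4\epsilon M$. In some stage, the expected number of opened agents is therefore at most $Q/4$. Apply Markov's inequality and $\beta\le1/4$. ∎

We also use an elementary fact. Translating the uniform distribution on a cube of side $s$ by a vector $w$ changes it by at most $\|w\|_1/s$ in total variation.

### B. Proof of Theorem 4

We describe a puzzle and encode $m$ copies of it by linear inequalities. We then show that the instance is suitably conditioned, that a reliable point solves every puzzle, and that unopened agents reveal almost nothing.

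*a) The puzzle.* Fix a prime $q$ with $3m<q\le6m$, and identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. The puzzle has $3m^2$ positions, arranged in an $m\times m$ array $A$ and an $m\times2m$ array $W$. Each position carries a label in $\mathbb F_q$.

A *certificate* is a pair $S=(j,p)$. Here $j\in\{1,\dots,m\}$, and $p$ is a polynomial over $\mathbb F_q$ of degree less than $2m$ with $p(1),\dots,p(m)\in\{1,\dots,m\}$. It asserts the following $4m-1$ labels:
$$A_{j,c}=1\ \ (c\le m),\qquad A_{j',p(j')}=0\ \ (j'\ne j),\qquad W_{j,c}=p(m+c)\ \ (c\le2m).$$

Any two distinct certificates $(j,p)$ and $(j',p')$ *conflict*, meaning that they assert different labels at some position. If $j\ne j'$, this happens at $A_{j,p'(j)}$. If $j=j'$, it happens in row $j$ of $W$, since $2m$ values determine the polynomial.

To generate a puzzle, draw the *true* certificate $(j,p)$ uniformly and assign the labels it asserts. Set all other entries of $A$ to one, and fill the other rows of $W$ independently and uniformly.

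*Lemma 2:* A randomized procedure that adaptively reads at most $Q$ labels names $j$ with probability at most $2Q/m^2+1/m$. ◇

*Proof:* In the *null* labeling, also set $A_{j,p(j)}=0$, and make all of $W$ independent and uniform. Every row of $A$ then has one zero at an independent uniform position, and the labeling is independent of $j$.

Given $p(1),\dots,p(m)$, any $m$ of the values $p(m+1),\dots,p(3m)$ are independent and uniform. We can therefore couple the true and null runs so that they agree until the procedure reads $A_{j,p(j)}$ or an $(m+1)$-st entry of row $j$ of $W$.

Consider the null run, and let $Q_A$ and $Q_W$ count its reads in the two arrays. Fix a row of $A$ and condition on everything except the position of its zero. As long as the procedure sees ones in this row, it reads the row in a fixed order, up to some number $b\le m$ of entries. It finds the zero with probability $b/m$. Its expected number of reads in the row is at least
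$$\sum_{c=0}^{b-1}(1-c/m)\ge b/2 .$$
Summing over rows, the expected number of zeros found is at most $2\,\mathbb EQ_A/m$.

At most $Q_W/m$ rows of $W$ are read at more than $m$ entries. Since $j$ is uniform and independent of the null run, the two runs separate with probability at most
$$\frac{2\,\mathbb EQ_A+\mathbb EQ_W}{m^2}\le\frac{2Q}{m^2}.$$
The null run names $j$ with probability at most $1/m$. ∎

*b) The instance.* Take $k=m$ stages with independent puzzles, and one agent for each position of each puzzle. Number these agents $1,\dots,n_0$, where $n_0=3m^3$, and let $z_i$ be the label of agent $i$. Put
$$h=\left\lfloor\frac d{49m^2}\right\rfloor,\qquad\Gamma=d^{12},\qquad\eta=d^{-25m}.$$
The decision vector consists of $7m^2$ *blocks* $(y_l,u_l)\in\mathbb R^5\times\mathbb R^{2h}$. Its length is at most $49m^2h\le d$.

A tuple of certificates $\sigma=(S_1,\dots,S_m)$ allocates blocks one stage at a time. At the start of stage $t$, list the unoccupied blocks in increasing order, and offer the $r$-th of them to the $r$-th agent of the stage. The agent occupies the block if and only if $S_t$ asserts a label at its position. Fewer than $4m^2$ blocks are ever occupied, so there are always enough blocks to offer.

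Define
$$\psi(i,\alpha)=(1,i,i^2,\alpha,\alpha^2)^\top,\quad\chi_i=(i^2,-2i,1,0,0)^\top,\quad\phi_z=(z^2,0,0,-2z,1)^\top,$$
so that
$$\chi_i^\top\psi(i',\alpha)=(i-i')^2,\qquad\phi_z^\top\psi(i',\alpha)=(z-\alpha)^2.\tag6$$
Because $d\ge49m^2$, we have $q^2\le d$, $n_0^2\le d^3$, $\|\psi(i,\alpha)\|_1\le d^3$ and $\|\phi_z-\phi_0\|_1\le d$.

If block $l$ is occupied under $\sigma$ by agent $i$ of stage $t$, with asserted label $\alpha$, set $y_l(\sigma)=\Gamma^{-t}\psi(i,\alpha)$. If it is unoccupied, set $y_l(\sigma)=0$. The domain is
$$\Omega=\operatorname{conv}\{y(\sigma):\sigma\}\times\{u:\|u\|_\infty\le d^7\}.$$
Passing to coordinates on its affine hull and multiplying by a cube of unused variables makes $\Omega$ a full-dimensional polytope in $\mathbb R^d$.

Each agent has an independent hidden matrix $G_i\in\mathbb R^{2h\times5}$ with independent entries uniform on $[-d^4,d^4]$. For an informative scenario, draw $a$ uniformly from the unit sphere of $\mathbb R^{2h}$ and impose
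$$a^\top(u_l-G_iy_l)+\phi_{z_i}^\top y_l-d^8\chi_i^\top y_l\le\eta,\qquad l=1,\dots,7m^2.\tag7$$
The observed scenario is the coefficient vector $\delta=(a,\ \phi_{z_i}-d^8\chi_i-G_i^\top a)$.

*c) The condition number.* Let $\sigma^*$ be the tuple of true certificates. Define $x^*$ by $y=y(\sigma^*)$, with $u_l=G_iy_l$ if agent $i$ occupies block $l$, and $u_l=0$ otherwise.

At $x^*$, the left side of (7) is zero if block $l$ is unoccupied or occupied by $i$. If another agent, of stage $t$, occupies it, then by (6) the left side is at most
$$\Gamma^{-t}\left(2\sqrt{2h}\,d^7+q^2-d^8\right)\le0 .$$
Everywhere on $\Omega$ the left side is at most $2\sqrt{2h}\,d^7+q^2\le d^8$. Hence
$$x^*+\eta d^{-8}(\Omega-x^*)\subset X^\circ ,$$
and the condition number is at most $d^{25m+8}\le d^{26m}$.

*d) A reliable point solves every puzzle.* A reliable point satisfies
$$\phi_{z_i}^\top y_l\le d^8\chi_i^\top y_l+\eta\qquad\text{for all }i\le n_0\text{ and all }l.\tag8$$
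Otherwise (7) would fail whenever $a^\top(u_l-G_iy_l)\ge0$, and the symmetry of $a$ would give $V_i\ge2\epsilon$.

Take any convex representation $y=\sum_\sigma\lambda_\sigma y(\sigma)$. Let $\mu_t$ be the total weight of the tuples that first differ from $\sigma^*$ at stage $t$, and put $e_t=\Gamma^{-t}\mu_t$.

Fix $t$. Sum (8) over the fewer than $4m$ pairs $(i,l)$ in which agent $i$ of stage $t$ occupies block $l$ under $\sigma^*$.

On the left, every tuple contributes a nonnegative amount, by (6). A tuple that first differs at stage $t$ makes the same offers in that stage as $\sigma^*$, and its $t$-th certificate conflicts with the true one. It thus contributes at least $\Gamma^{-t}$ times its weight. The left side is therefore at least $e_t$.

On the right, fix one of the pairs $(i,l)$. There are three cases.

- If $\sigma$ agrees with $\sigma^*$ through stage $t$, then $i$ occupies $l$, and $\chi_i^\top y_l(\sigma)=0$.
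- If $\sigma$ first differs at stage $t$, then only $i$ or an agent of a later stage can occupy $l$. Hence $\chi_i^\top y_l(\sigma)\le n_0^2\Gamma^{-t-1}$.
- If $\sigma$ first differs at a stage $s<t$, then $l$ is unoccupied before stage $s$. Hence $\chi_i^\top y_l(\sigma)\le n_0^2\Gamma^{-s}$.

Since $4md^8n_0^2\le\Gamma/2$, we obtain
$$e_t\le\frac{e_t}2+\frac\Gamma2\sum_{s<t}e_s+4m\eta .$$
The partial sums $E_t=\sum_{s\le t}e_s$ thus satisfy $E_t\le(1+\Gamma)E_{t-1}+8m\eta$. As $8m\le\Gamma$, this gives $E_m\le\eta(1+\Gamma)^m$. Consequently
$$1-\lambda_{\sigma^*}\le\Gamma^mE_m\le\eta(2\Gamma^2)^m=(2/d)^m<1/2 .$$
From a reliable point one can therefore recover $\sigma^*$ as the tuple of largest weight in any convex representation.

*e) Unopened agents hide their labels.* Let $a_1,\dots,a_h$ be the directions in the first $h$ informative scenarios of agent $i$. They are almost surely linearly independent. Let $\xi$ be the sum of their dual basis vectors within their span, so that $a_r^\top\xi=1$ for all $r\le h$.

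The $r$-th dual vector has length $1/D_r$, where $D_r$ is the distance from $a_r$ to the span of the other directions. For $h\ge2$, $D_r^2$ has the Beta$\big(\frac{h+1}2,\frac{h-1}2\big)$ distribution, so $\mathbb ED_r^{-2}=2$. For $h=1$, $D_1=1$. In either case,
$$\mathbb E\|\xi\|_1\le\sqrt{2h}\cdot h\sqrt2=2h^{3/2}.$$

Replacing $(z_i,G_i)$ by $\big(0,\ G_i-\xi(\phi_{z_i}-\phi_0)^\top\big)$ leaves these $h$ scenarios unchanged. The matrix $G_i$ is uniform on a cube of side $2d^4$ and independent of the directions. Hence, for every label, the law of the first $h$ informative scenarios is within total variation distance
$$\frac{d\,\mathbb E\|\xi\|_1}{2d^4}\le\frac{h^{3/2}}{d^3}$$
of their law for the label zero. Summed over the $3m^2$ agents of one stage, this is less than $1/8$.

*f) Conclusion.* Take a protocol with expected sample size at most $M$, and the stage given by Lemma 1. We turn the protocol into a procedure for the puzzle of that stage.

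The procedure generates all other stages itself. For each agent of the chosen stage, it generates the first $h$ informative scenarios as if the label were zero. When the agent is opened, the procedure reads its label. It then continues the agent's sequence from the conditional law given that label and the first $h$ terms, and arbitrarily where this law is undefined. It gives up if more than $Q$ labels are needed, and otherwise decodes the output as in part d).

Given the labels, the agents' sequences are independent. By part e), the simulated labels and sequences are jointly within total variation distance $1/8$ of the true ones. The procedure therefore names the true row with probability at least $3/8$.

Lemma 2 and $m\ge8$ now give $Q\ge m^2/8$. Since $h\ge d/(98m^2)$,
$$M=\frac{mhQ}{16\epsilon}\ge\frac{m^3h}{128\,\epsilon}\ge\frac{md}{12544\,\epsilon}.\qquad∎$$

### C. Proof of Theorem 5

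We use $k$ stages of $k$ agents. In each stage one hidden agent forces a coordinate to take a particular value. This value specifies where the next stage may reuse the coordinates of the other agents.

*a) The instance.* Let $h=\lfloor d/(4k)\rfloor$, and let $R\ge2$ be an integer to be chosen in part d). The variables are blocks $u_1,\dots,u_{2k}\in[0,2]^h$ and pairs $(y_t,w_t)\in\mathbb R^2$ with $y_t^2\le w_t\le1$, for $t=1,\dots,k$. There are at most $4kh\le d$ coordinates, and we pad the domain with a cube.

Divide $[0,1]^h$ into cubes of side $1/R$. A *key* $\sigma=(j,(c_l)_{l\ne j})$ consists of an index $j\in\{1,\dots,k\}$ and, for each other index $l$, the lower corner $c_l$ of one of these cubes. Assign distinct numbers $s(\sigma)\in[0,1/R]$ to the finitely many keys, and put
$$\ell_\sigma(y,w)=w-2s(\sigma)y+s(\sigma)^2 .$$
On the domain, $\ell_\sigma\ge(y-s(\sigma))^2$, and $\ell_\sigma$ vanishes only at $(s(\sigma),s(\sigma)^2)$.

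To each sequence $\nu=(\sigma_1,\dots,\sigma_{t-1})$ of keys we attach $k$ affine maps $U_{\nu,l}$, each depending on a different block. For the empty sequence, $U_{\emptyset,l}=u_l$. Appending $\sigma=(j,(c_l))$ as the $t$-th key gives
$$U_{\nu\sigma,l}=R\,(U_{\nu,l}-c_l)\quad(l\ne j),\qquad U_{\nu\sigma,j}=u_{k+t}.\tag9$$

The hidden data are independent. Each stage $t$ has a uniform index $j_t$, and each agent $(t,l)$ has two uniform vectors $o_{t,l},g_{t,l}\in[0,1]^h$. The true key $\sigma_t^*$ consists of $j_t$ and the corners of the cubes containing $o_{t,l}$, for $l\ne j_t$. Write $s_t=s(\sigma_t^*)$ and $\rho=4\sqrt h/R$.

For an informative scenario of agent $(t,l)$, draw $a$ uniformly from the unit sphere of $\mathbb R^h$. Impose, for *every* sequence $\nu=(\sigma_1,\dots,\sigma_{t-1})$,
$$a^\top(U_{\nu,l}-o_{t,l}-g_{t,l}y_t)+\theta_{t,l}\le\Lambda\sum_{\tau<t}\ell_{\sigma_\tau}(y_\tau,w_\tau),\tag{10}$$
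where
$$\theta_{t,l}=\begin{cases}\ell_{\sigma_t^*}(y_t,w_t),&l=j_t,\\ w_t-\rho,&l\ne j_t.\end{cases}$$
The left side of (10) is bounded on the domain, uniformly in $\nu$, $a$ and the hidden data. Choose $\Lambda$ so that $\Lambda(s(\sigma)-s(\sigma'))^2$ exceeds this bound for all distinct keys $\sigma,\sigma'$.

The observed scenario consists of $(t,l)$, the direction $a$, and the coefficients of the affine function $\theta_{t,l}-a^\top(o_{t,l}+g_{t,l}y_t)$. Since (10) ranges over all $\nu$, the scenarios of different stages are independent.

*b) Feasibility.* Set $(y_t,w_t)=(s_t,s_t^2)$ for all $t$. By the choice of $\Lambda$, (10) then holds for every false sequence $\nu$. For the true sequence its right side is zero.

Along the true sequence, a block enters some slot $l$. It stays there until the first stage, from its entry on, with $j_t=l$, or until stage $k$ if there is none. Choose the block so that, at this last stage $t$,
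$$U_{\nu,l}=o_{t,l}+g_{t,l}s_t\in[0,2]^h .$$
Then (10) holds at that stage.

Going backwards through (9), at each earlier stage $\tau$ of the block's stay we have $U_{\nu,l}\in c_l+[0,2/R]^h\subset[0,2]^h$. In particular the block lies in its domain, and $\|U_{\nu,l}-o_{\tau,l}\|_\infty\le2/R$. At such a stage $l\ne j_\tau$, so the left side of (10) is at most
$$\frac{3\sqrt h}R+\frac1{R^2}-\rho\le0 .$$
Set any unused block to zero. This shows that $X^\circ\ne\emptyset$.

*c) A reliable point identifies every $j_t$.* Suppose that a reliable point has $(y_\tau,w_\tau)=(s_\tau,s_\tau^2)$ for all $\tau<t$. For the true sequence, the right side of (10) is then zero. If $\ell_{\sigma_t^*}(y_t,w_t)>0$, agent $(t,j_t)$ has violation probability at least $2\epsilon$, by the symmetry of $a$. Hence $(y_t,w_t)=(s_t,s_t^2)$. By induction this holds for all $t$, and $s_t$ determines $j_t$.

*d) The index $j_t$ is hard to find.* Take a protocol with expected sample size at most $M$, and the stage $t$ given by Lemma 1. In the *null* experiment, agent $(t,j_t)$ also uses $\theta=w_t-\rho$. All scenario sequences are then jointly independent of $j_t$.

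Let $o,g$ be the two hidden vectors of this agent. The number $s_t$ does not depend on them. Its first $h$ directions are almost surely linearly independent, so there is a vector $\xi$ with $a_r^\top\xi=1$ for $r\le h$. Its first $h$ informative scenarios in the true experiment equal the null scenarios generated from
$$o'=o-(s_t^2+\rho)\xi,\qquad g'=g+2s_t\xi .$$

We can therefore couple the two experiments so that they differ only in this agent's informative scenarios after the $h$-th, except with probability at most
$$\mathbb E\min\left\{1,\left(R^{-2}+\rho+2R^{-1}\right)\|\xi\|_1\right\}.$$
This tends to zero as $R\to\infty$, by dominated convergence. Fix $R$, depending only on $h$, so that it is at most $1/8$.

With probability at least $3/8$, the coupling succeeds, the true output is reliable, and at most $Q$ agents of stage $t$ are opened. On this event the two runs agree until agent $(t,j_t)$ is opened, and they agree throughout if it is never opened. Hence $j_t$ is either among the first $\lfloor Q\rfloor$ indices of stage $t$ opened in the null run, or it is the index decoded from the null output.

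These at most $Q+1$ indices are independent of $j_t$, so $(Q+1)/k\ge3/8$. Since $k\ge8$, this gives $Q\ge k/4$. Finally $h\ge d/(8k)$, and so
$$M=\frac{khQ}{16\epsilon}\ge\frac{k^2h}{64\,\epsilon}\ge\frac{kd}{512\,\epsilon}.\qquad∎$$
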